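\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Characterizing the Restricted Isometry Property for Group Orbits up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
F\"uhr and Gilles showed that $m$ elements of the orbit of a random vector under a unitary group representation give the restricted isometry property of order $s$ once $m$ exceeds $s\,C_{\Omega,\pi}$ by logarithmic factors. Here $C_{\Omega,\pi}$ depends on the sampling set and the representation. We replace $s\,C_{\Omega,\pi}$ by the maximum of two matrix norms that are never larger, and we prove that this many measurements are necessary for a complex Gaussian vector. Up to logarithmic factors, this decides the restricted isometry property for every finite group, representation and sampling set. For certain product sets of time-frequency shifts, the number of measurements drops from quadratic to nearly linear in $s$.
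\end{abstract}

\section{Introduction}
Compressed sensing asks how many linear measurements $y=\Phi x$, with $\Phi\in\C^{m\times n}$, are needed to reconstruct a vector $x\in\C^n$ with at most $s$ nonzero entries. Write $\Phi_S$ for the submatrix formed by the columns in $S$, and $\|\cdot\|$ for the operator norm. Efficient and stable reconstruction is possible when the restricted isometry constants
\[
\delta_s=\max_{|S|\le s}\|\Phi_S^*\Phi_S-I\|
\]
are small. Matrices with independent Gaussian entries achieve this with about $s\log(en/s)$ rows \cite{FR}. Krahmer, Mendelson and Rauhut \cite{KMR} obtained the same order, up to logarithms, for partial random circulant matrices. F\"uhr and Gilles \cite{FG} extended their result to the following model.

\begin{definition}\label{def}
Let $\pi$ be a unitary (projective) representation of a finite group $G$ on $\C^n$, and let $\Omega\subset G$ have $m$ elements. Let $\xi\in\C^n$ have independent entries with $\E\xi_j=0$, $\E|\xi_j|^2=1$ and $\Prob(|\xi_j|\ge t)\le 2e^{-t^2/(2L^2)}$ for $t>0$. The measurement matrix $\Phi\in\C^{m\times n}$ has the rows $m^{-1/2}(\pi(\omega)\xi)^*$, $\omega\in\Omega$.
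\end{definition}

Let $C_{\Omega,\pi}$ be the least constant with $\sum_{\omega\in\Omega}|(\pi(\omega)y)_j|^2\le C_{\Omega,\pi}\|y\|_2^2$ for all $j$ and $y$. By \cite[Theorem 2]{FG}, one has $\delta_s\le\delta$ with probability at least $1-2\eta$ if
\begin{equation}\label{old}
m\ge c\,\delta^{-2}s\,C_{\Omega,\pi}\max\{\log^2(s\,C_{\Omega,\pi})\log^2n,\ \log(1/\eta)\}.
\end{equation}
The subsequent paper \cite{GF} keeps this condition for fixed $\Omega$ and also treats random $\Omega$. For circulant matrices with random $\Omega$, recovery guarantees with fewer logarithms appear in \cite{MRW,HPX}.

Our concern is the factor $s\,C_{\Omega,\pi}$, which can overestimate the number of measurements by a power of $s$. Section \ref{sec:rip} replaces it by a quantity that is both necessary and, up to logarithms, sufficient. Section \ref{sec:const} evaluates this quantity in examples.

\section{The restricted isometry property}\label{sec:rip}
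The constant $C_{\Omega,\pi}$ examines one coordinate at a time. We examine $s$ coordinates together. With $P_S$ the projection onto the coordinates in $S$, set
\[
\Lambda_s=\max_{|S|\le s}\Big\|\big(\tr(P_S\pi(\omega)\pi(\omega')^*)\big)_{\omega,\omega'\in\Omega}\Big\|,\qquad
\Theta_s=\max_{|S|\le s}\Big\|\sum_{\omega\in\Omega}P_S\pi(\omega)\otimes\pi(\omega)^*P_S\Big\|.
\]
We will see that
\begin{equation}\label{compare}
\Lambda_1=C_{\Omega,\pi},\qquad \max\{\Lambda_s,\Theta_s\}\le s\,C_{\Omega,\pi}.
\end{equation}

\begin{theorem}\label{main}
Let $\Phi$ be as in Definition \ref{def}, let $1\le s\le n$, and put $\cL=\log^2(es)\log^2(en)$. The following holds with a constant $c$ that depends only on $L$.

(a) If $\Lambda_s\le m$, then
\[
\E\delta_s\le c\,\cL\Big(\Big(\frac{\Lambda_s}{m}\Big)^{1/4}+\frac{\Theta_s}{m}\Big).
\]

(b) Let $\delta,\eta\in(0,1)$. Then $\Prob(\delta_s\le\delta)\ge1-\eta$, provided that $m\ge c\,\delta^{-2}\Lambda_s\log(1/\eta)$ and
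\begin{equation}\label{new}
m\ge c\min\big\{\delta^{-4}\Lambda_s\cL^4+\delta^{-1}\Theta_s\cL,\ \ \delta^{-2}s\,C_{\Omega,\pi}\cL\big\}.
\end{equation}

(c) Let $\xi$ be a standard complex Gaussian vector and $\kappa=\max\{\Lambda_s,\Theta_s\}/m$. For some fixed $S$ with $|S|\le s$, the norm $\|\Phi_S^*\Phi_S-I\|$ has mean at least $\kappa/18$ and exceeds $\kappa/4$ with probability at least $1/144$. In particular, $\Prob(\delta_s>\delta)<1/144$ requires
\[
m\ge\tfrac14\,\delta^{-1}\max\{\Lambda_s,\Theta_s\}.
\]
\end{theorem}

The first alternative in (\ref{new}) is the new one. The second is included so that the theorem contains (\ref{old}) for $s,n\ge2$. Parts (a) and (c) also give a local-to-global principle. If $\xi$ is complex Gaussian and $\E\|\Phi_S^*\Phi_S-I\|\le\delta\le1/18$ for each single $S$ with $|S|\le s$, then $\E\delta_s=O(\cL\,\delta^{1/4})$.

For a single $S$, the two norms are norms of flattenings of the matrix chaos $\Phi_S^*\Phi_S-I$. Flattenings are known to determine the norm of one such chaos up to logarithms \cite{HP,BLNH}. The difficulty is uniformity in $S$, since a union bound loses a power of $s$. Our proof starts from the chaos formulation of \cite{KMR} and uses Maurey's empirical method \cite{Carl}. Spectral truncation under second moment assumptions is an idea from robust statistics; see Minsker \cite{Minsker} and Minsker and Wei \cite{MW}.

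\begin{IEEEproof}[Proof of Theorem \ref{main}]
The constant $\delta_s$ is the largest deviation of certain quadratic forms $\|A_x\xi\|_2^2$ from their means. In \cite{KMR,FG} the matrices $A_x$ are approximated in operator norm. This involves a second variance parameter, called $\nu$ below, which need not be small. We instead approximate $A_x^*A_x$, in a norm with a weight that depends on $x$. The main step, Lemma \ref{lem:weight}, shows that few samples from $x$ determine this weight up to a constant factor.

We write $X\lesssim Y$ if $X\le c_1Y$ for an absolute constant $c_1$. For Hermitian matrices this refers to the semidefinite order $\preceq$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Put
\[
\ell=\log(en),\quad\lambda=\Lambda_s/m,\quad\theta=\Theta_s/m,\quad\eps=\lambda^{1/4}+\theta.
\]
Let $A_j$ be the matrix with rows $m^{-1/2}e_j^T\pi(\omega)$, $\omega\in\Omega$. Set $A_x=\sum_jx_jA_j$ and $Q_x=A_x^*A_x$. Then $\|\Phi\bar x\|_2=\|A_x\xi\|_2$, and unitarity gives
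\[
\|A_x\|_F=\|x\|_2,\qquad\sum_{j=1}^nA_j^*A_j=I.
\]
The matrix in the definition of $\Lambda_s$ is $m\sum_{j\in S}A_jA_j^*$. Let $T_S$ be the block matrix whose $(i,j)$ block is $A_j^*A_i$, for $i,j\in S$. Its entries are
\begin{equation}\label{entries}
(T_S)_{(i,a),(j,b)}=\frac1m\sum_{\omega\in\Omega}\overline{\pi(\omega)_{ja}}\,\pi(\omega)_{ib}.
\end{equation}
Thus $mT_S$ is the matrix in the definition of $\Theta_s$, up to zero rows and columns and the order of the columns. With $\nu=\max_{|S|\le s}\|\sum_{j\in S}A_j^*A_j\|$, we have for $|S|\le s$
\begin{equation}\label{basic}
\sum_{j\in S}A_jA_j^*\preceq\lambda I,\qquad\sum_{j\in S}A_j^*A_j\preceq\nu I\preceq I,\qquad\|T_S\|\le\theta.
\end{equation}
The Cauchy--Schwarz inequality, applied to $\sum_{i,j\in S}\langle A_i\zeta_j,A_j\zeta_i'\rangle$, gives $\theta\le\nu$. Since $C_{\Omega,\pi}=m\max_j\|A_j\|^2$, we also have $\lambda,\nu\le s\,C_{\Omega,\pi}/m$. This proves (\ref{compare}). Moreover, $\|A_x\|^2\le\lambda$ for $s$-sparse unit vectors $x$.

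Let $\cX$ consist of the vectors $y/\|y\|_2$, where $y\in(\Z+\mathrm i\Z)^n$ is $s$-sparse and $0<\|y\|_2\le9\sqrt n$. Rounding $8\sqrt n\,x$ shows that $\cX$ contains a $1/4$-net of the unit sphere of $\C^S$ whenever $|S|\le s$. Hence
\begin{equation}\label{net}
\delta_s\le2\max_{x\in\cX}|\xi^*Q_x\xi-1|.
\end{equation}
We have $\log|\cX|\lesssim s\ell$, and the coordinates of the vectors in $\cX$ take $O(n^2)$ values. For independent standard Gaussian vectors $g,g'\in\mathbb R^n$, define
\[
Z=\max_{x\in\cX}|g^TQ_xg'|,\qquad R(g)=\max_{x\in\cX}\|A_xg\|_2.
\]
The first lemma is a standard reduction to $\E Z$; compare \cite[Section 3]{KMR}.

\begin{lemma}\label{lem:gauss}
We have $(\E R)^2\lesssim1+\E Z$. For $p\ge1$ and a constant $c_L$ depending only on $L$,
\[
\|\delta_s\|_{L^p}\le c_L\|Z\|_{L^p},\qquad\|Z\|_{L^p}\lesssim\E Z+\sqrt{p\lambda}+p\lambda.
\]
\end{lemma}
\begin{IEEEproof}
We use symmetrization and contraction in the following form \cite[Lemmas 4.6 and 6.3]{LT}. Let $(\zeta_a)$ be independent centered and $(\zeta_a')$ independent symmetric real variables with $\Prob(|\zeta_a|>t)\le K\Prob(K|\zeta_a'|>t)$ for all $t>0$, where $K\ge1$. Then $\|\sum\zeta_av_a\|_{L^p}\le2K^2\|\sum\zeta_a'v_a\|_{L^p}$ for vectors $v_a$ in any normed space.

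Regard $v_{ab}=((Q_x)_{ab})_{x\in\cX}$ as vectors in $\ell^\infty(\cX)$. The process in (\ref{net}) is
\[
\sum_{a\ne b}\bar\xi_a\xi_bv_{ab}+\sum_a(|\xi_a|^2-1)v_{aa}.
\]
Decouple the first sum \cite[Theorem 3.1.1]{PG}, and apply the comparison to the real and imaginary parts of each of the two vectors in turn. This bounds its $L^p$ norm by a multiple of that of $\sum_{a\ne b}g_ag_b'v_{ab}$. The second sum compares in the same way with $\sum_ag_ag_a'v_{aa}$. The latter is the average of $\sum_{a,b}\epsilon_a\epsilon_bg_ag_b'v_{ab}$ over independent signs $\epsilon_a$, so its $L^p$ norm is at most $\|Z\|_{L^p}$. The off-diagonal Gaussian sum therefore has norm at most $2\|Z\|_{L^p}$. This proves the bound on $\delta_s$. The case $\xi=g$, $p=1$ gives the bound on $\E R$.

For fixed $g'$, the function $Z$ is $\sqrt\lambda R(g')$-Lipschitz in $g$. As functions of $g'$, the mean $\E_gZ$ is $\sqrt\lambda\,\E R$-Lipschitz and $R$ is $\sqrt\lambda$-Lipschitz. Gaussian concentration yields $\|Z\|_{L^p}\lesssim\E Z+\sqrt{p\lambda}\,\E R+p\lambda$. Now insert the bound on $\E R$.
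\end{IEEEproof}

From here until the proof of (c) we assume $\lambda\le1$. Our random approximations will only have controlled second moments, and the next lemma removes their large singular values. Let $r=\lceil c_0\ell\rceil$ with a large absolute constant $c_0$. Call a sequence of matrices $(X_a)_{a=1}^r$ \emph{$\sigma$-tame} if there are orthogonal projections $\Pi_a$ with
\[
\frac1r\sum_a\Pi_a\preceq\frac16I,\qquad\|(I-\Pi_a)X_a\|\le6\sigma\quad\text{for all }a.
\]
Restricting the target space of the $A_j$ to the span of their ranges changes none of the products $A_i^*A_j$. We may therefore assume that the $A_j$ have at most $n^2$ rows.

\begin{lemma}\label{lem:tame}
If a random matrix $X$ has at most $n^2$ rows and $\E XX^*\preceq\sigma^2I$, then $r$ independent copies of $X$ are $\sigma$-tame with probability at least $9/10$. If $(X_a)$ and $(Y_a)$ are $\sigma$-tame, the following holds.
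\begin{enumerate}
\item[(i)] If $D=X_a+Y_a^*$ for all $a$, then $\|D\|\le24\sigma$.
\item[(ii)] If $D=X_aY_a^*$ for all $a$, then $\|D\|\le72\sigma^2$.
\item[(iii)] If $D=X_a+Y_a^*+B_a$ for all $a$, then $\|D\|_F^2\lesssim\sigma\|D\|_*+\big(\frac1r\sum_a\|B_a\|_F\big)^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\Pi_a$ be the spectral projection of $X_aX_a^*$ for $(36\sigma^2,\infty)$. Then $\E\Pi_a\preceq I/36$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} gives $\Prob(\|\sum_a\Pi_a\|\ge r/6)\le n^2(e/6)^{r/6}\le1/10$.

Now let $\Pi_a$ and $\Pi_a'$ belong to $(X_a)$ and $(Y_a)$, with averages $\bar\Pi$ and $\bar\Pi'$. Put
\[
\widetilde D=\frac1r\sum_a(I-\Pi_a)D(I-\Pi_a')=D-\bar\Pi D-D\bar\Pi'+\frac1r\sum_a\Pi_aD\Pi_a'.
\]
By Cauchy--Schwarz, the last term has norm at most $\|\bar\Pi\|^{1/2}\|D\|\|\bar\Pi'\|^{1/2}\le\|D\|/6$. Hence $\|D\|\le2\|\widetilde D\|$, which gives (i) and (ii). Since $\tr(D^*\Pi_aD\Pi_a')\ge0$, in the situation of (iii) we have
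\[
\tfrac23\|D\|_F^2\le\tr(D^*\widetilde D)\le12\sigma\|D\|_*+\|D\|_F\,\frac1r\sum_a\|B_a\|_F.
\]
This implies (iii).
\end{IEEEproof}

Fix an integer $t\ge1$ and put $\tau=\eps^2/t$. A \emph{$t$-partition} is a partition of $\cX$ into $\exp(O(t\ell^2))$ cells, with an absolute implied constant. A common refinement of a bounded number of $t$-partitions is again one.

For $x\in\cX$ with support $S$, draw $i_1,\dots,i_t\in S$ independently with probabilities $|x_i|^2$, and set
\[
\widehat A=\frac1t\sum_{b=1}^tA_{i_b}/\overline{x_{i_b}},\qquad E=\widehat A-A_x.
\]
Then $\E E=0$. For fixed $V\succeq0$ of the appropriate size,
\begin{equation}\label{var}
\E\,EVE^*\preceq\frac1t\sum_{i\in S}A_iVA_i^*,\qquad\E\,E^*VE\preceq\frac1t\sum_{i\in S}A_i^*VA_i.
\end{equation}
The matrix $\widehat A$ is determined by $t$ pairs $(i,x_i)$. It therefore lies in a set of size $\exp(O(t\ell))$ that does not depend on $x$. Suppose that we fix, for each $x$, one outcome of $r$ independent copies of such an estimator. Grouping the vectors with equal outcomes then produces a $t$-partition. We use this construction three times.

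\begin{lemma}\label{lem:op}
There is a $t$-partition with $\|A_x-A_y\|\lesssim\sqrt{(\lambda+\nu)/t}$ for all $x,y$ in the same cell.
\end{lemma}
\begin{IEEEproof}
By (\ref{basic}), (\ref{var}) and Lemma \ref{lem:tame}, each $x$ has an outcome $(\widehat A_a)_{a\le r}$ for which the errors $(E_a^x)$ and their adjoints are $\sqrt{(\lambda+\nu)/t}$-tame. If $x$ and $y$ have the same outcome, then $A_x-A_y=E_a^y-E_a^x$ for all $a$. Apply Lemma \ref{lem:tame}(i).
\end{IEEEproof}

The next lemma is the only place where the bound on $T_S$ is used. Define
\[
M_x=\sum_{j\in\operatorname{supp}x}A_j^*A_xA_x^*A_j,\qquad\Gamma_x=M_x+\lambda Q_x.
\]
By (\ref{basic}), $\tr\Gamma_x\le2\lambda$.

\begin{lemma}\label{lem:weight}
There is a $t$-partition with $M_x+\tau I\lesssim M_y+\tau I$ for all $x,y$ in the same cell.
\end{lemma}
\begin{IEEEproof}
Fix $x$ with support $S$. For $j\in S$ let
\[
d_j=\|A_j^*A_x\|_F^2+\sum_{i\in S}\|A_j^*A_iA_x^*\|_F^2.
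\]
Summing first over $j$ and using (\ref{basic}) gives $\sum_jd_j\le2\lambda$. Let $(q_j)_{j\in S}$ be the probability vector proportional to the integers $\lfloor nd_j/\lambda\rfloor+1$. These integers sum to at most $3n$. So the $q_j$ lie in a fixed set of size at most $9n^2$, and
\begin{equation}\label{q}
d_j/q_j\le3\lambda.
\end{equation}
Draw $j_1,\dots,j_t$ independently according to $q$, independently of $\widehat A$. We estimate $K=K_x=M_x+\tau I$ by
\[
\widehat K=\tau I+\frac1t\sum_{b=1}^tq_{j_b}^{-1}A_{j_b}^*\widehat A\widehat A^*A_{j_b}.
\]
This estimator also lies in a fixed set of size $\exp(O(t\ell))$. We claim that
\begin{equation}\label{twosided}
\E\widehat K\preceq2K,\qquad\E\widehat K^{-1}\preceq4K^{-1}.
\end{equation}
The first inequality follows from $\E\widehat A\widehat A^*\preceq A_xA_x^*+(\lambda/t)I$, from (\ref{basic}), and from $\lambda/t\le\tau$.

For the second, fix $u\in\C^n$ and put $\zeta_j=A_x^*A_ju$, so that $\sum_{j\in S}\|\zeta_j\|_2^2=u^*M_xu$. Let
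\[
\widehat w=\frac1t\sum_bq_{j_b}^{-1}A_{j_b}^*\widehat A\zeta_{j_b}=\frac1{t^2}\sum_{b,b'}h(i_{b'},j_b),\qquad h(i,j)=\frac{A_j^*A_i\zeta_j}{\overline{x_i}\,q_j}.
\]
Then $\E\widehat w=M_xu$. By (\ref{basic}) and (\ref{q}),
\begin{align*}
\E_i\|\E_jh\|_2^2&=\sum_{i\in S}\Big\|\sum_{j\in S}A_j^*A_i\zeta_j\Big\|_2^2\le\theta^2\,u^*M_xu,\\
\E_j\|\E_ih\|_2^2&=\sum_{j\in S}q_j^{-1}\|A_j^*A_x\zeta_j\|_2^2\le3\lambda\,u^*M_xu,\\
\E\|h\|_2^2&=\sum_{i,j\in S}q_j^{-1}\|A_j^*A_iA_x^*A_ju\|_2^2\le3\lambda\sum_{j\in S}\|A_ju\|_2^2\le3\lambda\|u\|_2^2.
\end{align*}
Split $h-\E h$ orthogonally into a function of $i$, a function of $j$, and a remainder that is centered in each variable. Averaging divides their second moments by $t$, $t$ and $t^2$, respectively. Since $\theta^2+\lambda\le\eps^2$ and $\lambda\le\eps^4$, we obtain
\begin{equation}\label{wvar}
\E\|\widehat w-M_xu\|_2^2\le\frac{\theta^2+3\lambda}{t}\,u^*M_xu+\frac{3\lambda}{t^2}\|u\|_2^2\le3\tau\,u^*Ku.
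\end{equation}

Write $\widehat K=UU^*$, where $U$ is the block row formed by the matrices $(tq_{j_b})^{-1/2}A_{j_b}^*\widehat A$ and $\sqrt\tau I$. Then $Ku=Uz$ for the vector $z$ with blocks $(tq_{j_b})^{-1/2}\zeta_{j_b}$ and $\tau^{-1/2}(Ku-\widehat w)$. Since $U^*(UU^*)^{-1}U$ is an orthogonal projection, (\ref{wvar}) gives
\[
\E\,(Ku)^*\widehat K^{-1}Ku\le\E\|z\|_2^2=u^*M_xu+\tau\|u\|_2^2+\tau^{-1}\E\|\widehat w-M_xu\|_2^2\le4u^*Ku.
\]
This proves (\ref{twosided}).

Consequently, each $x$ has an outcome $(\widehat K_a)_{a\le r}$ for which both $(K_x^{1/2}\widehat K_a^{-1/2})$ and $(K_x^{-1/2}\widehat K_a^{1/2})$ are $2$-tame. If $x$ and $y$ have the same outcome, then
\[
K_x^{1/2}K_y^{-1/2}=\big(K_x^{1/2}\widehat K_a^{-1/2}\big)\big(K_y^{-1/2}\widehat K_a^{1/2}\big)^*\quad\text{for all }a.
\]
By Lemma \ref{lem:tame}(ii), this matrix has norm at most $288$. Thus $K_x\lesssim K_y$.
\end{IEEEproof}

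We can now approximate the matrices $Q_x$.

\begin{lemma}\label{lem:Q}
Let $\beta\ge\eps$. There is a $t$-partition such that all $x,y$ in the same cell satisfy
\begin{align}
\Gamma_x+\tau I&\lesssim\Gamma_y+\tau I,\label{Q1}\\
\|Q_x-Q_y\|_F&\lesssim\eps/\sqrt t,\label{Q2}\\
\pm(Q_x-Q_y)&\lesssim W_x:=\Gamma_x/\beta+(\beta/t)I.\label{Q3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Take the common refinement of the partitions from Lemmas \ref{lem:op} and \ref{lem:weight}. Within a cell, $Q_x\preceq2Q_y+2\|A_x-A_y\|^2I\lesssim Q_y+I/t$, so (\ref{Q1}) holds. Fix a cell and a point $x_0$ in it, and put $W=W_{x_0}$. Since $\beta^2/t\ge\tau$, we have $W\lesssim W_x\lesssim W$ throughout the cell. We now subdivide this cell.

For $x$ in the cell, let $\widehat A,\widehat A'$ be independent estimators as above, with errors $E,E'$. Then
\[
H:=\widehat A^*\widehat A'-Q_x=B+N,\qquad B=E^*A_x+A_x^*E',\quad N=E^*E'.
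\]
Mixed second moments of the three summands vanish, because $E$ and $E'$ are independent and centered. By (\ref{basic}) and (\ref{var}),
\[
\E BB^*\preceq\frac{\Gamma_x}{t},\qquad\E NN^*\preceq\frac{\lambda}{t^2}I,\qquad\E HH^*\preceq\frac{\Gamma_x}{t}+\frac{\lambda}{t^2}I\preceq\frac\beta tW_x.
\]
In particular, $\E\|B\|_F^2\le2\lambda/t$. As $W^{-1}\preceq(t/\beta)I$, the matrix $\widetilde H=W^{-1/2}HW^{-1/2}$ satisfies $\E\widetilde H\widetilde H^*\preceq W^{-1/2}W_xW^{-1/2}\lesssim I$. Exchanging the two samples shows that $N^*$ and $\widetilde H^*$ have the same laws as $N$ and $\widetilde H$.

Take $r$ independent copies of $\widehat A^*\widehat A'$. By Lemma \ref{lem:tame} and Markov's inequality, the following hold simultaneously with probability at least $1/2$:
\begin{itemize}
\item $(N_a)$ and $(N_a^*)$ are $(\sqrt\lambda/t)$-tame;
\item $(\widetilde H_a)$ and $(\widetilde H_a^*)$ are $O(1)$-tame;
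\item $\frac1r\sum_a\|B_a\|_F\le10\sqrt{2\lambda/t}$.
\end{itemize}
Fix such an outcome for each $x$ and subdivide accordingly. For $x,y$ in the same new cell, $D=Q_x-Q_y$ equals $H_a^y-H_a^x$ for all $a$. Lemma \ref{lem:tame}(i) gives $\|W^{-1/2}DW^{-1/2}\|\lesssim1$, hence (\ref{Q3}). Since $\|D\|_*\le\tr Q_x+\tr Q_y=2$, Lemma \ref{lem:tame}(iii) gives $\|D\|_F^2\lesssim\sqrt\lambda/t+\lambda/t\lesssim\eps^2/t$.
\end{IEEEproof}

Let $J=\lceil\log_2(2s)\rceil$ and $\beta=\eps J$. For $0\le k<J$, take the partition of Lemma \ref{lem:Q} with $t=2^k$. For $k=J$, take the partition into singletons. It is a $2^J$-partition and trivially has all the stated properties. Choose a representative in each cell, and write $x^k$ for the representative of $x$ at level $k$. Thus $x^J=x$. Put $x^{-1}=0$, with $A_0=0$, $Q_0=\Gamma_0=0$. As $x$ varies, the pair $(x^{k-1},x^k)$ takes $\exp(O(2^k\ell^2))$ values.

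We chain twice, first for the weights and then for the chaos.

\begin{lemma}\label{lem:F}
The function $F(g)=\max_{x\in\cX}\|\Gamma_x^{1/2}g\|_2$ satisfies $\E F\lesssim\eps\ell J$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal B$ be the unit ball of $\C^n$ and $\cE_x=\Gamma_x^{1/2}\mathcal B$. Then $F(g)$ is the maximum of $|w^*g|$ over $w\in\bigcup_x\cE_x$. Comparing support functions in (\ref{Q1}) gives
\[
\cE_x\subset c_1\big(\cE_{x^k}+\eps2^{-k/2}\mathcal B\big)
\]
with an absolute $c_1\ge1$. For $w\in\cE_x$, choose $w_k\in c_1\cE_{x^k}$ with $\|w-w_k\|_2\le c_1\eps2^{-k/2}$, taking $w_J=w$. Put $w_{-1}=0$ and note that $\|w\|_2\le\sqrt{2\lambda}\le2\eps$. For $0\le k\le J$ we get
\[
w_k-w_{k-1}\in c_1(\cE_{x^k}+\cE_{x^{k-1}})\cap3c_1\eps2^{-k/2}\mathcal B.
\]
The maximum of $|v^*g|$ over $v$ in one such set has mean $O(\sqrt\lambda)$, because $\tr\Gamma_y\le2\lambda$ for all $y\in\cX$. It is also $O(\eps2^{-k/2})$-Lipschitz in $g$. By Gaussian concentration, the maximum over all $\exp(O(2^k\ell^2))$ such sets has mean $O(\sqrt\lambda+\eps\ell)=O(\eps\ell)$. Sum over $k$.
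\end{IEEEproof}

\begin{lemma}\label{lem:Z}
We have $\E Z\lesssim\eps\ell^2J^2\lesssim\eps\cL$.
\end{lemma}
\begin{IEEEproof}
Fix $k$, and write $t=2^k$, $D=Q_{x^k}-Q_{x^{k-1}}$ and $W=\Gamma_{x^k}/\beta+(\beta/t)I$. We claim that
\begin{equation}\label{link}
\|D\|_F\lesssim\eps/\sqrt t,\qquad|u^*Dv|\lesssim\|W^{1/2}u\|_2\|W^{1/2}v\|_2\quad(u,v\in\C^n).
\end{equation}
For $k\ge1$, compare both terms of $D$ with $Q_x$ by (\ref{Q2}) and (\ref{Q3}), and then replace $\Gamma_x$ by $\Gamma_{x^k}$ using (\ref{Q1}). For $k=0$, use $\|Q_{x^0}\|\le\lambda\le\beta$ and $\|Q_{x^0}\|_F\le\sqrt\lambda\le\eps$.

Let $P$ be the spectral projection of $\Gamma_{x^k}$ for $(\beta^2/t,\infty)$, and $P^\perp=I-P$. Then
\[
\|W^{1/2}Pg\|_2^2\le2F(g)^2/\beta,\qquad\|W^{1/2}P^\perp\|^2\le2\beta/t.
\]
Hence (\ref{link}) gives
\[
|g^TPDPg'|\lesssim\frac{F(g)F(g')}{\beta},\qquad\|P^\perp DPg\|_2\lesssim\frac{F(g)}{\sqrt t},\qquad\|P^\perp DP^\perp\|\lesssim\frac\beta t.
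\]
The pairs $(D,P)$ are deterministic, and there are $\exp(O(t\ell^2))$ of them. Given $g$, each $g^TPDP^\perp g'$ is a centered Gaussian variable of variance $O(F(g)^2/t)$. So the expected maximum of their moduli is $O(\ell\,\E F)$. The same holds for $g^TP^\perp DPg'$.

By the Hanson--Wright inequality \cite[Section 6.2]{V}, any $N$ matrices $X$ with $\|X\|_F\le a$ and $\|X\|\le b$ satisfy
\[
\E\max_X|g^TXg'|\lesssim a\sqrt{\log(2N)}+b\log(2N).
\]
We apply this to the matrices $P^\perp DP^\perp$. Adding the four blocks and using Lemma \ref{lem:F} yields
\[
\E\max_x|g^TDg'|\lesssim\frac{(\E F)^2}{\beta}+\ell\,\E F+\eps\ell+\beta\ell^2\lesssim\eps\ell^2J.
\]
Summation over $0\le k\le J$ proves the lemma.
\end{IEEEproof}

\emph{Parts (a) and (b).} Lemmas \ref{lem:gauss} and \ref{lem:Z} give (a). For (b), either alternative in (\ref{new}) implies $\lambda\le\delta^2/c\le1$. Under the first alternative, Lemma \ref{lem:Z} gives $\E Z\lesssim c^{-1/4}\delta$.

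Under the second we follow \cite{KMR}. Our partitions refine those of Lemma \ref{lem:op}, so $\Delta=A_{x^k}-A_{x^{k-1}}$ satisfies $\|\Delta\|^2\lesssim(\lambda+\nu)2^{-k}$. Write $Q_{x^k}-Q_{x^{k-1}}=\Delta^*A_{x^k}+A_{x^{k-1}}^*\Delta$. Condition on $g'$ for the first term and on $g$ for the second, bound the Gaussian maxima, and sum over $k$. This gives
\[
\E Z\lesssim\sqrt{\lambda+\nu}\,\ell J\,\E R\lesssim c^{-1/2}\delta\sqrt{1+\E Z},
\]
and so $\E Z\lesssim c^{-1/2}\delta$.

In both cases, Lemma \ref{lem:gauss} with $p=\max\{1,\log(1/\eta)\}$ gives $\|\delta_s\|_{L^p}\le\delta/e$ for large $c$. Markov's inequality proves (b).

\emph{Part (c).} Choose $S$ attaining $\kappa$. The matrix $X(\xi)=(\xi^*A_i^*A_j\xi)_{i,j\in S}-I$ is the complex conjugate of $\Phi_S^*\Phi_S-I$. For an independent copy $\xi'$, polarization gives
\[
Y:=(\xi^*A_i^*A_j\xi')_{i,j\in S}=\frac12\sum_{k=0}^3\mathrm i^{-k}X\Big(\frac{\xi+\mathrm i^k\xi'}{\sqrt2}\Big).
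\]
Each argument is standard complex Gaussian, so $\E\|Y\|^2\le4\E\|X\|^2$.

For fixed matrices $B_a$, Jensen's inequality shows that $\E\|\sum_a\xi_aB_a\|^2$ is at least $\|\sum_aB_aB_a^*\|$ and at least $\|\sum_aB_a^*B_a\|$. These are the squared norms of the block row and the block column formed by the $B_a$. Apply this successively to $\xi'$ and $\bar\xi$ in $Y$, forming a row in one step and a column in the other. Up to permutations and transposition, the two choices produce $(A_i^*A_j)_{i,j\in S}$ and $T_S$. The first of these has norm $\|\sum_{j\in S}A_jA_j^*\|$. Therefore $\E\|Y\|^2\ge\kappa^2$, and $\|X\|_{L^2}\ge\kappa/2$.

The entries of $X$ lie in the second Wiener chaos, so Gaussian hypercontractivity gives $\|X\|_{L^4}\le3\|X\|_{L^2}$ \cite[Section 3.2]{PG}. H\"older's inequality yields $\E\|X\|\ge\|X\|_{L^2}/9\ge\kappa/18$. The Paley--Zygmund inequality for $\|X\|^2$ yields $\Prob(\|X\|>\kappa/4)\ge(3/4)^2/81=1/144$.
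\end{IEEEproof}

\section{The constants $\Lambda_s$ and $\Theta_s$}\label{sec:const}
Our first example shows that sampling sets with the same $m$ and the same $C_{\Omega,\pi}$ can behave very differently. Write $\mathrm e(v)=e^{2\pi\mathrm iv/n}$. The group $\Z_n\times\Z_n$ acts by the time-frequency shifts $(\pi(k,l)f)(j)=\mathrm e(lj)f(j-k)$.

\begin{proposition}\label{prop:tf}
Let $\Omega=\mathcal I\times B$, where $\mathcal I\subset\Z_n$ is an interval and $B\subset\Z_n$ is arbitrary. With $\mathcal F_{S,B}=(\mathrm e(jl))_{j\in S,l\in B}$, we have
\[
C_{\Omega,\pi}=|B|,\qquad\Lambda_s=\max_{|S|\le s}\|\mathcal F_{S,B}\|^2,\qquad\Theta_s\lesssim\Lambda_s\log(en).
\]
\end{proposition}
\begin{IEEEproof}
The trace $\tr(P_S\pi(k,l)\pi(k',l')^*)$ vanishes for $k\ne k'$ and equals $\sum_{j\in S}\mathrm e((l-l')j)$ otherwise. This gives $\Lambda_s$ and $C_{\Omega,\pi}=\Lambda_1$.

The entry (\ref{entries}) vanishes unless $i+a=j+b$. Thus $mT_S$ is the direct sum, over the common value $h\in\Z_n$, of the matrices
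\[
\big((\mathcal F_{S,B}\mathcal F_{S,B}^*)_{ij}\,1_{\mathcal I}(i+j-h)\big)_{i,j\in S}.
\]
Expand $1_{\mathcal I}(v)=\sum_k\alpha_k\mathrm e(kv)$. For an interval, $\sum_k|\alpha_k|\lesssim\log(en)$. Each character multiplies $\mathcal F_{S,B}\mathcal F_{S,B}^*$ by diagonal unitaries from both sides, so the triangle inequality finishes the proof.
\end{IEEEproof}

Take $|\mathcal I|=|B|=\sqrt m$ and fix $\delta$ and a small $\eta$. Condition (\ref{old}) requires $m\gtrsim s^2$ for every $B$. If $B$ is a subgroup and $s\le n/|B|$, then $\Lambda_s=s|B|$, and Theorem \ref{main}(c) shows that this quadratic growth is unavoidable.

For a random $B$, however, the normalized partial Fourier matrix typically has restricted isometry constant at most $1/2$ up to an order proportional to $|B|/\log^4(en)$ \cite{RV}. Splitting $S$ into parts of that size, or into singletons if it is below one, gives $\Lambda_s\lesssim|B|+s\log^4(en)$. For every such $B$, Theorem \ref{main}(b) shows that a constant multiple of
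\[
s\log^{20}(en)+\log^{32}(en)
\]
measurements suffices. In this example $\nu=1$ as soon as $s\ge|\mathcal I|$, because all vectors $\pi(\omega)e_0$ are supported in $\mathcal I$. So no estimate that needs both variance parameters $\lambda$ and $\nu$ to be small can reach beyond $s=\sqrt m$.

Next we consider the affine group, which is the second example in \cite{FG}. For a prime $p$ it consists of the maps $\omega(a)=la+k$ on $\Z_p$ with $l\ne0$, and it acts on $\C^p$ by $\rho(\omega)e_a=e_{\omega(a)}$. We identify $\omega$ with its graph, a line in $\Z_p^2$. The \emph{multiplicity} of a point is the number of lines of $\Omega$ through it, and $C_{\Omega,\rho}$ is the largest multiplicity.

\begin{proposition}\label{prop:aff}
There is an absolute $\alpha_0>0$ with the following property. If $\Omega$ is any set of $m\le p$ such maps and $\alpha:=(s^{15/8}/m)^{1/9}\le\alpha_0$, then
\[
\max\{\Lambda_s,\Theta_s\}\le C_{\Omega,\rho}+3\alpha m.
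\]
\end{proposition}
\begin{IEEEproof}
Stevens and de Zeeuw \cite[Theorem 3]{SZ} proved that $N$ points and $m$ lines in $\Z_p^2$ have $O((Nm)^{11/15})$ incidences if $N^{7/8}<m<N^{8/7}$ and $N^{-2}m^{13}/p^{15}$ is below an absolute constant. This applies to $N=\lceil\alpha m\rceil\in[m^{8/9},m]$, since $p\ge m\ge\alpha_0^{-9}$. So any set of $N$ or more points has average multiplicity $O(\alpha^{-4/15}m^{7/15})$. For small $\alpha_0$ this is at most
\[
d:=\alpha^2m/s=\alpha^{-14/5}m^{7/15}.
\]
Hence a set with average multiplicity above $d$ has fewer than $\alpha m$ points.

Both norms increase with $S$, so let $|S|=s$. The matrix defining $\Lambda_s$ is $XX^T$, where $X$ is the incidence matrix of the lines in $\Omega$ and the points in $\Z_p\times S$. The points of multiplicity at most $d$ give a submatrix with row sums at most $s$ and column sums at most $d$. By the Schur test, its squared norm is at most $sd=\alpha^2m$. Fewer than $\alpha m$ columns remain. Their Gram matrix has diagonal entries at most $C_{\Omega,\rho}$, and its other entries are $0$ or $1$. Thus $\Lambda_s\le\alpha^2m+C_{\Omega,\rho}+\alpha m$.

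By (\ref{entries}), the entry $((i,a),(j,b))$ of the symmetric matrix $mT_S$ counts the lines through $(a,j)$ and $(b,i)$. It is at most $C_{\Omega,\rho}$ on the diagonal and at most $1$ elsewhere. Row $(i,a)$ has sum $v(a)=|\{\omega\in\Omega:\omega(a)\in S\}|\le m$. Let $H=\{a:v(a)>\alpha^2m\}$. If $H$ is nonempty, then $H\times S$ has average multiplicity above $d$. So $s|H|<\alpha m$, and the block with $a,b\in H$ has norm at most $C_{\Omega,\rho}+\alpha m$. By the Schur test, the rows with $a\notin H$ form a matrix of norm at most $\sqrt{\alpha^2m\cdot m}=\alpha m$. The same bound holds for the block with $a\in H$, $b\notin H$.
\end{IEEEproof}

For fixed $\delta$ and $\eta$, it follows that \emph{every} sampling set of size $m\le p$ in the affine group gives the restricted isometry property once $m$ exceeds the sum $C_{\Omega,\rho}+s^{15/8}$ by logarithmic factors. Condition (\ref{old}) asks for the product $s\,C_{\Omega,\rho}$. The summand $C_{\Omega,\rho}=\Lambda_1$ is necessary by Theorem \ref{main}(c).

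\begin{remark}
The constant $\Theta_s$ cannot be omitted. Let $s=2^q$, and let $G=\Z_2^q\times\Z_2^q$ act on $\C^s$ by $(\pi_0(k,l)f)(j)=(-1)^{l\cdot j}f(j+k)$. Put $\pi=\pi_0\oplus(\pi_0\otimes\mathrm{reg})$, where $\mathrm{reg}$ is the regular representation, and $\Omega=\{(k,l):k\cdot l=1\}$. Then $n=s+s^3$ and $m=s(s-1)/2$. The $\pi_0(\omega)$ are orthogonal in the Frobenius inner product, and $\mathrm{reg}(\omega)$ has zero diagonal for $\omega\ne0$. Hence $\Lambda_s\le2s$, which is of order $\sqrt m$. But $\pi_0(\omega)$ is antisymmetric for every $\omega\in\Omega$. If $\xi^{(1)}$ denotes the first block of $\xi$, then $\Phi$ annihilates the $s$-sparse vector $(\overline{\xi^{(1)}},0)$, and it annihilates all of $\C^s\oplus0$ if $\xi^{(1)}=0$. So $\delta_s\ge1$ for every $\xi$.
\end{remark}

Theorem \ref{main} has two limitations. First, the converse concerns complex Gaussian vectors, and hence any guarantee that is valid for all $\xi$ in Definition \ref{def}. Special distributions can do better. For the regular representation of $\Z_n$ in the Fourier basis we have $\Lambda_1=m$, yet a vector $\xi$ with unimodular entries turns $\Phi$ into a partial Fourier matrix times a diagonal unitary. Second, we do not claim that the logarithmic factors or the power $\delta^{-4}$ are optimal. In particular, we do not know whether the exponent $1/4$ in part (a) can be raised to $1/2$.

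\begin{thebibliography}{99}
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{KMR} F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{FG} H.~F\"uhr and T.~Gilles, ``The restricted isometry property for measurements from group orbits,'' in \emph{Proc. SampTA}, 2025, arXiv:2502.14663.
\bibitem{GF} T.~Gilles and H.~F\"uhr, ``Sparse recovery from group orbits,'' arXiv:2507.19274.
\bibitem{MRW} S.~Mendelson, H.~Rauhut, and R.~Ward, ``Improved bounds for sparse recovery from subsampled random convolutions,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.
\bibitem{HPX} M.~Huang, Y.~Pang, and Z.~Xu, ``Improved bounds for the RIP of subsampled circulant matrices,'' arXiv:1808.07333.
\bibitem{HP} U.~Haagerup and G.~Pisier, ``Bounded linear operators between $C^*$-algebras,'' \emph{Duke Math. J.}, vol.~71, 1993.
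\bibitem{BLNH} A.~S.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel, ``Matrix chaos inequalities and chaos of combinatorial type,'' arXiv:2412.18468.
\bibitem{Carl} B.~Carl, ``Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces,'' \emph{Ann. Inst. Fourier}, vol.~35, 1985.
\bibitem{Minsker} S.~Minsker, ``Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{MW} S.~Minsker and X.~Wei, ``Robust modifications of U-statistics and applications to covariance estimation problems,'' \emph{Bernoulli}, vol.~26, 2020.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{PG} V.~H.~de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{Tropp} J.~A.~Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
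\bibitem{V} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\bibitem{SZ} S.~Stevens and F.~de Zeeuw, ``An improved point-line incidence bound over arbitrary fields,'' \emph{Bull. Lond. Math. Soc.}, vol.~49, 2017.
\end{thebibliography}
\end{document}
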